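# A SHORT CONVERGENCE PROOF FOR NOOR'S WIENER-HOPF ALGORITHM AND A CORRECTION TO HIS THEOREM ON VARIATIONAL-LIKE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In 1996, Noor stated an existence and convergence theorem for multivalued general quasi-variational inequalities, and an existence and uniqueness theorem for mixed variational-like inequalities. We prove the first at full strength from a single chain of inequalities. The argument uses no monotonicity. It needs only that the operator $g$ be a continuous bijection whose expansion constant exceeds a sum of Lipschitz constants of the data, a condition strictly weaker than Noor's. The second theorem is false as stated, and we give a counterexample on the real line. We then show that, for a kernel $\eta$ satisfying Noor's hypotheses, a solution exists for all admissible operators and all proper lower semicontinuous convex functions if and only if $\eta(v,u)=L(v-u)$ for a bounded linear operator $L$.

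**Key words:** Quasi-Variational Inequalities, Wiener-Hopf Equations, Coincidence Points, Auxiliary Principle, Convergence Analysis.

**AMS (MOS) subject classifications:** 49J40, 47J20.

## 1. Introduction

Variational inequalities are often solved by turning them into fixed point problems. One way uses the projection onto the constraint set and leads to the Wiener-Hopf equations of Shi [12]. Another uses the auxiliary principle of Glowinski, Lions, and Trémolières [5]. A survey of both is given in [11]. Noor [10] applied the first to multivalued general quasi-variational inequalities and the second to mixed variational-like inequalities. His principal results are Theorems 3.2 and 4.1 of [10].

The proof of [10, Theorem 3.2] bounds the increments of one sequence by those of another, and then bounds the second by the first. Both estimates pass through the operator $I-g$. The proof then shows that three sequences are Cauchy and concludes with a separate equivalence theorem. Related set-valued problems are treated by projection or resolvent iterations in [1, 4]. Our proof is also a contraction argument, but it uses only one recursion, for one sequence, and each constant enters it once. It also shows that the implicit step of the algorithm can be performed, which is not verified in [10]. The idea of comparing an expanding map with a Lipschitz map comes from the coincidence theorems of Goebel [6] and Arutyunov [2], and the selection of points from the multivalued operator is due to Nadler [9]. We claim no novelty for these ideas, and we do not invoke those theorems.

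The proof of [10, Theorem 4.1] assumes that an auxiliary problem has a solution. The need to verify this has been recognized before. Huang and Deng [7] and Zeng, Guu, and Yao [13] do so for related problems under their own hypotheses. We show that the gap in [10] cannot be filled, because the theorem is false. We know of no earlier counterexample, nor of an earlier description of the kernels for which the theorem holds.

Section 2 contains the problems and the standard facts that we use. Section 3 gives the short proof of the convergence theorem and is independent of Section 4. Section 4 contains the counterexample and the corrected form of the second theorem.

## 2. Preliminaries

Throughout, $H\neq\{0\}$ is a real Hilbert space, $C(H)$ is the family of its nonempty compact subsets, and $M$ is the Hausdorff metric on $C(H)$. Let $T,A,g:H\to H$ and $V:H\to C(H)$. For each $u\in H$, let $K(u)$ be a nonempty closed convex set, with projection $P_{K(u)}$, and put $Q_{K(u)}=I-P_{K(u)}$.

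The *multivalued general quasi-variational inequality* asks for $u\in H$ and $w\in V(u)$ with $g(u)\in K(u)$ and

$$\langle Tu+Aw,\;y-g(u)\rangle\ge 0\quad\text{for all } y\in K(u).\tag{2.1}$$

For bijective $g$ and $\rho>0$, the *multivalued implicit Wiener-Hopf equation* asks for $z,u\in H$ and $w\in V(u)$ with

$$Tg^{-1}P_{K(u)}z+\rho^{-1}Q_{K(u)}z=-Aw.\tag{2.2}$$

Let $\eta:H\times H\to H$, and let $j:H\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous, whether differentiable or not. The *mixed variational-like inequality* asks for $u\in H$ with $j(u)<\infty$ and

$$\langle Tu+Au,\;\eta(v,u)\rangle+j(v)-j(u)\ge0\quad\text{for all } v\in H.\tag{2.3}$$

**Definition 2.1:** The kernel $\eta$ is *strongly monotone* with constant $\sigma>0$ if $\langle\eta(v,u),v-u\rangle\ge\sigma\|v-u\|^2$ for all $u,v$. It is *Lipschitz* with constant $\delta$ if $\|\eta(v,u)\|\le\delta\|v-u\|$, and *skew* if $\eta(v,u)=-\eta(u,v)$, for all $u,v$. An operator $B$ is strongly monotone or Lipschitz if the kernel $Bv-Bu$ is.

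**Definition 2.2:** The operator $V$ is *$M$-Lipschitz* with constant $\mu$ if $M(V(u),V(v))\le\mu\|u-v\|$ for all $u,v$.

Expanding the square shows that a kernel with constants $\sigma,\delta$ satisfies, for every $r>0$,

$$\|v-u-r\eta(v,u)\|\le\sqrt{1-2r\sigma+r^2\delta^2}\;\|v-u\|.\tag{2.4}$$

**Lemma 2.1** [3]: *Let $K\subset H$ be nonempty, closed, and convex. Then $P_K$ is nonexpansive, and $x=P_Kz$ if and only if $x\in K$ and $\langle x-z,y-x\rangle\ge0$ for all $y\in K$.*

Section 3 uses only this lemma, (2.4), and the Banach contraction principle.

## 3. Wiener-Hopf Equations Technique

We study Algorithm 3.1 of [10].

**Algorithm 3.1:** Start from any $u_0\in H$ and $w_0\in V(u_0)$. For $n\ge0$, determine $z_{n+1}$, $u_{n+1}$, and $w_{n+1}$ by

$$z_{n+1}=g(u_n)-\rho(Tu_n+Aw_n),\tag{3.1}$$

$$g(u_{n+1})=P_{K(u_{n+1})}z_{n+1},\tag{3.2}$$

$$w_{n+1}\in V(u_{n+1}),\qquad\|w_{n+1}-w_n\|\le M(V(u_{n+1}),V(u_n)).\tag{3.3}$$

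Noor also prescribes a point $z_0$ with $g(u_0)=P_{K(u_0)}z_0$. This restriction on the starting point is not needed.

**Assumption 3.1:** There is a constant $\gamma$ with $\|P_{K(u)}z-P_{K(v)}z\|\le\gamma\|u-v\|$ for all $u,v,z\in H$.

Since projections are nonexpansive, this assumption gives

$$\|P_{K(u)}z-P_{K(v)}z'\|\le\gamma\|u-v\|+\|z-z'\|.\tag{3.4}$$

**Theorem 3.1:** *Let $g$ be a continuous bijection of $H$ with $\|g(u)-g(v)\|\ge s\|u-v\|$ for all $u,v$. Let $\rho>0$, let $g-\rho T$ and $A$ be Lipschitz with constants $\lambda$ and $\xi$, and let $V$ be $M$-Lipschitz with constant $\mu$. Suppose that Assumption 3.1 holds and*

$$\gamma+\lambda+\rho\xi\mu<s.\tag{3.5}$$

*Then every step of Algorithm 3.1 can be performed. Any sequences $z_n,u_n,w_n$ that it generates converge strongly to a solution $z,u,w$ of (2.2), and $u,w$ solve (2.1).*

**Proof:** The map $u\mapsto g^{-1}(P_{K(u)}z_{n+1})$ is a contraction with constant $\gamma/s$, so (3.2) has exactly one solution. A point of the compact set $V(u_{n+1})$ nearest to $w_n$ satisfies (3.3).

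Put $d_n=\|u_{n+1}-u_n\|$, so that $\|w_{n+1}-w_n\|\le\mu d_n$ by (3.3). For $n\ge1$, relations (3.2), (3.4), and (3.1) give

$$s\,d_n\le\|g(u_{n+1})-g(u_n)\|\le\gamma d_n+\|z_{n+1}-z_n\|\le\gamma d_n+(\lambda+\rho\xi\mu)\,d_{n-1}.\tag{3.6}$$

Thus $d_n\le\theta d_{n-1}$ with $\theta=(\lambda+\rho\xi\mu)/(s-\gamma)<1$. Hence $\sum d_n<\infty$, and so $u_n\to u$ and $w_n\to w$ for some $u,w\in H$. We have $w\in V(u)$, because $V(u)$ is closed and

$$\operatorname{dist}(w,V(u))\le\|w-w_n\|+\mu\|u_n-u\|\to0.$$

Passing to the limit in (3.1), and then in (3.2) by means of (3.4), we obtain

$$z_n\to z:=g(u)-\rho(Tu+Aw),\qquad g(u)=P_{K(u)}z.$$

Therefore $g^{-1}P_{K(u)}z=u$ and $Q_{K(u)}z=-\rho(Tu+Aw)$, which gives (2.2). Lemma 2.1 with $x=g(u)$ gives (2.1). $\square$

Noor's theorem is a special case. We state it in full, correcting the misprint $\eta$ for $\mu$ in its second condition.

**Theorem 3.2** ([10, Theorem 3.2]): *Let $T$ and $g$ be strongly monotone with constants $\alpha$ and $\sigma$, and Lipschitz with constants $\beta$ and $\delta$, respectively. Let $A$ be Lipschitz with constant $\xi$, let $V$ be $M$-Lipschitz with constant $\mu$, and let Assumption 3.1 hold. Put*

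$$k=2\sqrt{1-2\sigma+\delta^2}+\gamma,\qquad B=\alpha-\mu\xi(1-k),\qquad D=\beta^2-\mu^2\xi^2,$$

*and suppose that $\rho>0$ and*

$$\Big|\rho-\frac BD\Big|<\frac{\sqrt{B^2-Dk(2-k)}}{D},\qquad B>\sqrt{Dk(2-k)},\qquad\rho\mu\xi<1-k.\tag{3.7}$$

*Then (2.2) has a solution $z,u,w$ to which the sequences of Algorithm 3.1 converge strongly.*

**Proof:** Put $a=\sqrt{1-2\sigma+\delta^2}$ and $t=\sqrt{1-2\rho\alpha+\rho^2\beta^2}$. The first condition in (3.7) forces $D>0$, and squaring it gives

$$0>D\rho^2-2B\rho+k(2-k)=t^2-(1-k-\rho\mu\xi)^2.$$

By the third condition, $t<1-k-\rho\mu\xi$, that is,

$$\gamma+(a+t)+\rho\xi\mu<1-a.$$

By (2.4), $I-g$ and $I-\rho T$ are Lipschitz with constants $a<1$ and $t$. Hence $g-\rho T$ is Lipschitz with constant $a+t$, and $\|g(u)-g(v)\|\ge(1-a)\|u-v\|$. Moreover, $g$ is onto, since $u\mapsto y+u-g(u)$ is a contraction for every $y$. Theorem 3.1 now applies with $s=1-a$ and $\lambda=a+t$. $\square$

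**Remark 3.1:** The proof of Theorem 3.1 also gives the error bound $\|u_n-u\|\le\theta^n\|u_1-u_0\|/(1-\theta)$.

**Remark 3.2:** Condition (3.5) is strictly weaker than (3.7). For $g=2I$, $T=I$, and $\rho=2$, it reads $\gamma+2\xi\mu<2$. For this $g$ we have $k\ge2$, so (3.7) fails for every $\rho$.

Equality cannot be allowed in (3.5). Take $H=\mathbb R$, $g=T=I$, $A=0$, $V\equiv\{0\}$, $\rho=1$, and $K(u)=[u+1,\infty)$. Then $s=\gamma=1$ and $\lambda=\xi=0$, but $g(u)\notin K(u)$ for every $u$.

## 4. Auxiliary Principle Technique

Theorem 4.1 of [10] asserts that (2.3) has a unique solution under the following assumption. Our $\xi$ and $\kappa$ are called $\gamma$ and $k$ there.

**Assumption 4.1:** The operator $T$ is strongly monotone and Lipschitz with constants $\alpha,\beta$. The operator $A$ is Lipschitz with constant $\xi$. The kernel $\eta$ is skew, strongly monotone, and Lipschitz with constants $\sigma,\delta$. Finally,

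$$\kappa:=\beta a+\xi\delta<\alpha,\qquad\text{where } a=\sqrt{1-2\sigma+\delta^2}.$$

Since $\alpha\le\beta$, this assumption implies $a<1$. It does not guarantee a solution.

**Example 4.1:** Let $H=\mathbb R$ and

$$Tu=u-2,\qquad A=0,\qquad j(v)=|v|,\qquad\eta(v,u)=v-u+\tfrac1{10}\sin(v-u).$$

Assumption 4.1 holds with $\alpha=\beta=1$, $\sigma=0.9$, $\delta=1.1$, and $\xi=0.1$, because $\kappa=\sqrt{0.41}+0.11<1$. With $v=u+h$, problem (2.3) becomes

$$(u-2)\big(h+\tfrac1{10}\sin h\big)+|u+h|-|u|\ge0\quad\text{for all } h\in\mathbb R.$$

If $u\le0$ and $h>0$, the left side is at most $-1.8h+h<0$. If $u>0$, then for $|h|<u$ the left side equals

$$(u-1)h+\tfrac1{10}(u-2)\sin h.$$

This function of $h$ is odd and nonnegative on $(-u,u)$, so it vanishes there. Since $h$ and $\sin h$ are linearly independent on that interval, we get both $u=1$ and $u=2$. Hence (2.3) has no solution.

We now determine what remains true. Put $F=T+A$. For given $u\in H$ and $\rho>0$, Noor's auxiliary problem asks for $w$ with $j(w)<\infty$ and

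$$\langle w-u,v-w\rangle+\rho\langle Fu,\eta(v,w)\rangle+\rho j(v)-\rho j(w)\ge0\quad\text{for all } v\in H.\tag{4.1}$$

A point $u$ solves (2.3) exactly when $w=u$ solves (4.1). Under Assumption 4.1, the number

$$\theta(\rho):=\sqrt{1-2\rho\alpha+\rho^2\beta^2}+\rho\kappa=1-(\alpha-\kappa)\rho+O(\rho^2)$$

is less than $1$ for all small $\rho>0$.

The estimate in the next proof is Noor's. It already yields uniqueness, so his separate uniqueness argument can be omitted.

**Theorem 4.1:** *Let Assumption 4.1 hold, and fix $\rho>0$ with $\theta(\rho)<1$.*

(a) *Problem (2.3) has at most one solution.*

(b) *If (4.1) is solvable for every $u$, then (2.3) has a solution, and iteration of $u\mapsto w$ converges strongly to it from every starting point.*

(c) *If $\eta(v,u)=L(v-u)$ with $L$ bounded and linear, then (4.1) is solvable for every $u$, so (2.3) has exactly one solution.*

**Proof:** Let $w,w'$ solve (4.1) for $u,u'$, respectively. Put $x=u-u'$, $y=w-w'$, and $e=\eta(w,w')$. Test each inequality at the other solution and add. Skewness and (2.4) give

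$$\begin{aligned}\|y\|^2&\le\langle x,y\rangle-\rho\langle Fu-Fu',e\rangle\\&=\langle x-\rho(Tu-Tu'),y\rangle+\rho\langle Tu-Tu',y-e\rangle-\rho\langle Au-Au',e\rangle\\&\le\theta(\rho)\|x\|\,\|y\|.\end{aligned}$$

Taking $w=u$ and $w'=u'$ proves (a). Under the hypothesis of (b), the same estimate shows that $u\mapsto w$ is a single-valued contraction of $H$, which proves (b).

For (c), we use Moreau's theorem [8]: for every $z\in H$, there is a $w$ with $j(w)<\infty$ and $\langle w-z,v-w\rangle+\rho j(v)-\rho j(w)\ge0$ for all $v$. With $z=u-\rho L^*Fu$, this is (4.1). $\square$

The next result shows that no weaker condition on $\eta$ alone can replace the one in (c).

**Theorem 4.2:** *Let $\eta$ be skew, strongly monotone, and Lipschitz, with constants $\sigma,\delta$ such that $a<1$. Then the following statements are equivalent.*

(i) *Problem (2.3) is solvable for all $T,A$ satisfying Assumption 4.1 and all proper, convex, lower semicontinuous $j$.*

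(ii) *There is a bounded linear operator $L$ with $\eta(v,u)=L(v-u)$ for all $u,v\in H$.*

**Proof:** By Theorem 4.1, (ii) implies (i). Assume (i), and fix a finite-dimensional subspace $E\subset H$ and a vector $c\in E$.

For $b\in E$, take $Tu=u-b$ and $A=0$, and let $j=\langle c,\cdot\rangle$ on $E$ and $j=+\infty$ elsewhere. Assumption 4.1 holds with $\alpha=\beta=1$ and $\xi$ small. The unique solution $u=S(b)$ lies in $E$ and satisfies

$$\langle b-u,\eta(v,u)\rangle\le\langle c,v-u\rangle\quad\text{for all } v\in E.\tag{4.2}$$

The choice $v=b$ gives $\|b-S(b)\|\le\|c\|/\sigma$. For $u=S(b)$ and $u'=S(b')$, testing each inequality at the other solution and adding gives

$$\sigma\|u-u'\|^2\le\langle b-b',\eta(u,u')\rangle\le\delta\|b-b'\|\,\|u-u'\|,$$

so $S$ is continuous.

Now fix any $u\in E$. The continuous map $b\mapsto u+b-S(b)$ sends the closed ball of $E$ with center $u$ and radius $\|c\|/\sigma$ into itself. By Brouwer's fixed point theorem, $S(b)=u$ for some $b$. Thus, by (4.2), there is a $p\in E$ with

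$$\langle p,\eta(v,u)\rangle\le\langle c,v-u\rangle\quad\text{for all } v\in E.$$

Let $q$ be such a vector for $-c$. Adding the two inequalities at $v=u+p+q$ gives $\sigma\|p+q\|^2\le0$. Hence $q=-p$, and the two inequalities together yield

$$\langle p,\eta(u+h,u)\rangle=\langle c,h\rangle\quad\text{for all } h\in E.\tag{4.3}$$

Let $c$ run through a basis $c_1,\dots,c_m$ of $E$, and let $p_1,\dots,p_m$ be the corresponding vectors. If $\sum r_ip_i=0$, then (4.3) shows that $\sum r_ic_i$ is orthogonal to $E$, so every $r_i$ is zero. The $p_i$ therefore form a basis of $E$. Consequently, $h\mapsto\langle p,\eta(u+h,u)\rangle$ is linear on $E$ for every $p\in E$.

Any finitely many vectors lie in some such $E$. Hence, for every $u\in H$, the map $L_uh:=\eta(u+h,u)$ is linear on $H$, and $\|L_u\|\le\delta$. Finally, skewness gives

$$(L_u-L_0)v-L_uu=\eta(v,u)-\eta(v,0)=\eta(0,v)-\eta(u,v)=-L_vu.$$

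Thus $\|(L_u-L_0)v\|\le2\delta\|u\|$ for all $v\in H$. A linear operator with bounded range is zero, so $L_u=L_0$, and (ii) holds with $L=L_0$. $\square$

**Remark 4.1:** Under (ii), problem (2.3) is an ordinary mixed variational inequality for the operator $L^*(T+A)$. Other kernels may still admit solutions for particular data, and Theorem 4.1(a) and (b) apply to them.
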